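# Minimizing Generalized Affine Functions on a Ball: Exact Rates and Superreflexivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a 1-Lipschitz colinfine function can be minimized on the unit ball of a Banach space $X$ from $k$ evaluations of a generalized differential. The optimal worst-case error is at most $2/(k+2)$. It equals $2/(k+2)$ when $X$ is not B-convex, even for randomized methods and smooth pseudolinear functions. It is $o(1/k)$ if, and only if, $X$ is superreflexive. It is $O(k^{-1-1/q})$ when $X$ has an equivalent $q$-uniformly convex norm, and a renorming of $\ell_q$ shows that this exponent is optimal. We also obtain the corresponding rates for functions which are colinfine on a larger ball, the evaluations being confined to the unit ball.

**Key words:** colinfine function, generalized differential, lower bound, oracle complexity, pseudolinear function, superreflexive space.

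**Mathematics Subject Classification:** 26B25, 46B20, 90C26, 90C32, 90C60

## 1 Introduction

A function $f$ is colinfine with respect to a generalized differential $\partial f$ if $f(w)-f(x)$ has the sign of $\langle x^*,w-x\rangle$ whenever $x^*\in\partial f(x)$. Linh and Penot [12] introduced this nonsmooth extension of pseudolinearity (see [2], [11], [18]). They showed that the values of $\partial f$ lie on a single half-line when a radially continuous $f$ is colinfine on the whole space [12, Theorem 3.1(d)]. One evaluation of $\partial f$ then turns any minimization problem for $f$ into a problem with a linear objective. On a smaller domain, one evaluation still decides whether a given point is a solution [12, Proposition 4.1], but it no longer locates a solution.

Here we determine how much of this reduction survives on a ball. The natural procedure is to minimize the linearization at the current point and to repeat. It is classical for fractional programs ([3], [8], [17]) and for pseudolinear programs ([1], [21]). For general pseudolinear functions we know of no dimension-free rate for it, and of no lower bound valid for all methods.

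Rates are known for related classes. Lipschitz quasiconvex functions on a Hilbert ball can be minimized at the rate $k^{-1/2}$ [10]. On cubes there is no dimension-free rate, even for Lipschitz convex functions [13]. The rate $1/k$ of the Frank–Wolfe method [5] is nearly optimal on cubes [7], but it concerns smooth convex functions. Convexity can be relaxed to a support inequality with bounded distortion, at the price of rates depending on the bound (see [14] and its references). We assume neither smoothness nor such a bound.

Let $e_k$ be the smallest worst-case error of a deterministic method making $k$ evaluations in the unit ball of $X$, for 1-Lipschitz colinfine functions on that ball. We prove the following estimates.

| Space $X$ | Error $e_k$ |
|---|---|
| arbitrary | at most $2/(k+2)$ |
| not B-convex (e.g. $c_0$, $\ell_1$) | exactly $2/(k+2)$ |
| not superreflexive | at least $1/(k+1)$ |
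| with an equivalent $q$-uniformly convex norm | $O(k^{-1-1/q})$, sharp for a renorming of $\ell_q$ |

Thus the classical procedure is exactly optimal in spaces which are not B-convex, and the order $1/k$ can be improved precisely in superreflexive spaces.

If $f$ is colinfine on the ball of radius $R>1$, the evaluations still being made in the unit ball, the value $2/(k+2)$ becomes
$$\frac{R-1}{R\left(\frac{R+1}{2}\right)^k-1}.$$
For $k\ge1$ this tends to $0$ as $R\to\infty$, in accordance with [12], but it is positive for every finite $R$. For these classes, superlinear convergence is possible if, and only if, $X$ is superreflexive.

## 2 Notation and definitions

In what follows, $X\neq\{0\}$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $R\ge1$.

**Definition 2.1** ([12, Definition 2.3]) Let $C\subset X$ and let $\partial f:C\rightrightarrows X^*$ have nonempty values. A function $f:C\to\mathbb R$ is *$\partial f$-colinfine* on $C$ if
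$$\operatorname{sign}\big(f(w)-f(x)\big)=\operatorname{sign}\langle x^*,w-x\rangle\qquad(w,x\in C,\ x^*\in\partial f(x)).\tag{1}$$

Relation (1) passes to any selection of $\partial f$. We therefore take $\partial f$ single-valued and write $x^*$ for its value at $x$. Let $\mathcal F_R$ be the class of pairs $(f,\partial f)$ such that $f$ is $\partial f$-colinfine on $RB$ and 1-Lipschitz on $B$.

**Definition 2.2** A *method with $k$ queries* successively chooses $x_0,\dots,x_k\in B$, each $x_j$ being an arbitrary function of the answers $(f(x_i),x_i^*)$, $i<j$. Its *error* is $f(x_k)-\inf_Bf$. We set
$$e_k(X,R):=\inf_{\text{methods}}\ \sup_{\mathcal F_R}\ \big(f(x_k)-\inf_Bf\big).$$
We define $\bar e_k(X,R)$ in the same way for randomly chosen methods and the expected error, which is assumed to be well defined.

Only queries are counted, and the method may depend on $X$, $R$ and $k$. Clearly $\bar e_k\le e_k$. If, for some finitely supported probability on $\mathcal F_R$, every deterministic method has mean error at least $c$, then $\bar e_k\ge c$ by averaging (Yao's principle).

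For $s\in(0,2]$ we set $p:=1+(R-1)/s$ and
$$E_k(R,s):=\Big(1+\frac Rs\sum_{j=0}^{k-1}p^j\Big)^{-1}=\begin{cases}\dfrac{s}{k+s}&\text{if }R=1,\\[2mm]\dfrac{R-1}{Rp^k-1}&\text{if }R>1.\end{cases}$$

If $x^*=0$ for some $x$, then $f$ is constant by (1). We discard this case when proving upper bounds, and define the *gap* at $x\in B$ by
$$\gamma(x):=\sup_{y\in B}\frac{\langle x^*,x-y\rangle}{\|x^*\|}=1+\frac{\langle x^*,x\rangle}{\|x^*\|}.$$
By (1), $\gamma(x)=0$ exactly when $x$ minimizes $f$ on $B$. Our upper bounds are proved for $\gamma$ and need no continuity of $f$. The Lipschitz condition enters them only through the next lemma.

**Lemma 2.1** *For $(f,\partial f)\in\mathcal F_R$ and $x\in B$ one has $f(x)-\inf_Bf\le\gamma(x)$.*

**Proof.** We may assume that $\|x^*\|=1$. Let $\alpha:=\langle x^*,x\rangle$. If $\alpha=1$, then $\gamma(x)=2$ and the claim is clear. Otherwise, take $y\in B$ with $f(y)<f(x)$, so that $\beta:=\langle x^*,y\rangle\in[-1,\alpha)$, and take $v\in B$ with $\nu:=\langle x^*,v\rangle>\alpha$. Put
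$$t:=\frac{\alpha-\beta}{\nu-\beta}\le\frac{\alpha+1}{\nu+1}.$$
By (1), $f(y+t(v-y))=f(x)$. Hence $f(x)-f(y)\le2t$, and we let $\nu\to1$. $\square$

Let $x\in B$ satisfy $f(x)\le f(0)$. A *cut at $x$* is an affine function $\tau=c\langle x^*,\cdot-x\rangle$ with $c>0$. Its *height* $m:=\tau(0)$ and its *depth* $d:=-\inf_B\tau$ are nonnegative. Since $m+d=c\|x^*\|$, we have
$$\gamma(x)=\frac d{m+d}.\tag{2}$$

The next lemma scales successive cuts so that they increase. Families of hyperplanes representing level sets are studied in [20], and a monotone scaling of such a family is used in [4] for a problem in statistics.

**Lemma 2.2** *Let $f$ be $\partial f$-colinfine on $RB$ and let $\tau$ be a cut at $x$. Let $y\in B$ satisfy $\tau(y)<0$ and $\gamma(y)>0$. Then there is a cut $\tau'$ at $y$ such that $h:=\tau'-\tau$ is nonnegative on $RB$. Writing $h=\mu+\langle b,\cdot\rangle$, one has $h(y)=-\tau(y)$ and*
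$$\|b\|\le\frac\mu R,\qquad \mu\ge\frac R{R+1}h(y),\qquad \inf_Bh\ge\frac{R-1}{R+1}h(y),\qquad (R-1)\|b\|\le h(y).\tag{3}$$

**Proof.** Let $\sigma:=\langle y^*,\cdot-y\rangle$. If $w\in RB$ and $\tau(w)>0$, then $f(w)>f(x)>f(y)$, so $\sigma(w)>0$. Thus the convex set $\{(\tau(w),\sigma(w)):w\in RB\}$ misses the quadrant $(0,\infty)\times(-\infty,0)$. Separation in $\mathbb R^2$ gives $\alpha,\beta\ge0$, not both zero, with $\alpha\tau\le\beta\sigma$ on $RB$.

Since $\gamma(y)>0$, the function $\sigma$ takes a negative value on $B$, so $\alpha>0$. Since $\tau$ is nonconstant and $\tau(0)\ge0$, it takes a positive value on $B$, so $\beta>0$. Take $\tau':=(\beta/\alpha)\sigma$.

Nonnegativity of $h$ on $RB$ means that $R\|b\|\le\mu$. The other inequalities follow because $\mu-\|b\|\le h\le\mu+\|b\|$ on $B$. $\square$

## 3 Exact rates

We first consider the linearization method. Fix $\theta\in(0,1)$; the value $\theta=1$ is also allowed when the suprema below are attained. Let $x_0:=0$. If $\gamma(x_j)=0$, let $x_{j+1}:=x_j$. Otherwise choose $x_{j+1}\in B$ with
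$$\langle x_j^*,x_j-x_{j+1}\rangle\ge\theta\sup_{y\in B}\langle x_j^*,x_j-y\rangle.\tag{4}$$

**Proposition 3.1** *For all $X$, $k\ge0$ and $R\ge1$ one has $e_k(X,R)\le E_k(R,2)$.*

**Proof.** We may assume that $\gamma(x_j)>0$ for $j\le k$. Lemma 2.2 gives cuts $\tau_0\le\dots\le\tau_k$ at $x_0,\dots,x_k$. Let $m_j$ and $d_j>0$ be their heights and depths. Since $-\tau_j(x_{j+1})\ge\theta d_j$, relation (3) yields
$$m_{j+1}\ge m_j+\frac{\theta R}{R+1}d_j,\qquad d_{j+1}\le\Big(1-\theta\,\frac{R-1}{R+1}\Big)d_j.$$
Thus $w_j:=m_j/d_j$ satisfies $w_0=0$ and
$$w_{j+1}\ge\frac{(R+1)w_j+\theta R}{R+1-\theta(R-1)}.$$
This gives a lower bound for $w_k$ which is independent of $f$ and continuous in $\theta$. For $\theta=1$ it equals $\frac R2\sum_{j<k}\big(\frac{R+1}2\big)^j$. By (2), $\gamma(x_k)=1/(1+w_k)$. We apply Lemma 2.1 and let $\theta\to1$. $\square$

All our lower bounds come from one construction. It combines the implicit description of pseudolinear functions by their level hyperplanes (cf. [18]) with the resisting oracle idea of [13].

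Fix $k$, $R$, $s\in(0,2]$ and $\eta>0$. Given $b_0,\dots,b_k\in B^*$, set for $0\le j\le k$
$$g_j(x):=\langle b_0,x\rangle+(j+1)\eta+\frac1s\sum_{i=1}^jp^{-i}\big(R+\langle b_i,x\rangle\big).$$
On $RB$ these functions increase with $j$. Since $\frac{R-1}s\sum_{i=1}^jp^{-i}=1-p^{-j}$, we have
$$g_j(x)=(j+1)\eta-p^{-j}+\big(1+\langle b_0,x\rangle\big)+\frac1s\sum_{i=1}^jp^{-i}\big(1+\langle b_i,x\rangle\big).\tag{5}$$
In particular, for $x\in B$ and $j\ge1$,
$$g_j(x)\ge\eta+1+\langle b_0,x\rangle+\frac{p^{-j}}s\big(1-s+\langle b_j,x\rangle\big).\tag{6}$$

**Lemma 3.1** *With each $(b_0,\dots,b_k)$ one can associate a function $f$, of class $C^\infty$ on a neighborhood of $RB$, such that $(f,Df)\in\mathcal F_R$ and the following assertions hold for $x\in B$.*

(a) *If $g_j(x)>0$, the germ of $f$ at $x$ does not depend on $b_{j+1},\dots,b_k$.*

(b) *If $g_k(x)>0$, and if some $y\in B$ satisfies $\langle b_j,y\rangle\le-1+\delta$ for $0\le j\le k$, then*
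$$f(x)-\inf_Bf\ge E_k(R,s)-\delta-(k+1)\eta.$$

**Proof.** Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\in\mathbb R$ set
$$G(t,x):=\langle b_0,x\rangle+(t+1)\eta+\frac1s\sum_{i=1}^k\chi(t-i+1)\,p^{-i}\big(R+\langle b_i,x\rangle\big),$$
so that $G(j,\cdot)=g_j$. The linear part $a(t)$ of $G(t,\cdot)$ has norm at most
$$M:=1+\frac1s\sum_{i=1}^kp^{-i}.$$
From $p^k=1+\frac{R-1}s\sum_{i<k}p^i$ we get $p^{-k}/M=E_k(R,s)$.

We have $\partial_tG\ge\eta$ for $x\in RB$, and $\partial_tG\ge\eta/2$ for $x$ in a slightly larger open ball. On that ball the equation $G(t,x)=0$ has a unique solution $t(x)$, which is $C^\infty$ by the implicit function theorem. Put $f(x):=-\eta\,t(x)/M$. Then
$$Df(x)=\frac{\eta\,a(t(x))}{M\,\partial_tG(t(x),x)},$$
so $f$ is 1-Lipschitz on $RB$. For $w,x\in RB$, the number $f(w)-f(x)$ has the sign of $t(x)-t(w)$. This is the sign of $G(t(x),w)=\langle a(t(x)),w-x\rangle$, so (1) holds.

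(a) If $g_j(x)>0$, then $t(\cdot)<j$ near $x$. For $t\le j$, the function $G(t,\cdot)$ does not involve $b_{j+1},\dots,b_k$.

(b) By (5), $g_k(y)\le(k+1)\eta-p^{-k}+M\delta$. Since $M\ge1$, it suffices to show that $f(x)-\inf_Bf\ge-g_k(y)/M$. This is clear if $g_k(y)>0$. Otherwise $t(y)=k-g_k(y)/\eta$, while $t(x)<k$, and the inequality follows. $\square$

Recall that $X$ is *B-convex* if there are $N\ge2$ and $\eta>0$ such that any $y_1,\dots,y_N\in B$ satisfy $\|\sum\pm y_i\|\le N-\eta$ for some choice of signs. Giesy [6] proved that $X$ is B-convex if, and only if, $X^*$ is. The spaces $c_0$, $\ell_1$, $\ell_\infty$, $L_1[0,1]$ and $C[0,1]$ are not B-convex.

**Theorem 3.1** *Suppose that $X$ is not B-convex. Then, for all $k\ge0$ and $R\ge1$,*
$$\bar e_k(X,R)=e_k(X,R)=E_k(R,2).$$
*In particular, $\bar e_k(X,1)=e_k(X,1)=2/(k+2)$.*

**Proof.** By Proposition 3.1, we only have to bound $\bar e_k$ from below. Fix a small $\eta>0$ and integers $r\ge\eta^{-3}$ and $N\ge(k+1)r/\eta$. As $X^*$ is not B-convex, there are $u_1,\dots,u_N\in B^*$ with $\|\sum\sigma_iu_i\|>N-\eta$ for all signs $\sigma_i$. Consequently,
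$$\forall\sigma\in\{\pm1\}^N\quad\exists y\in B\quad\forall i:\qquad\sigma_i\langle u_i,y\rangle\ge1-\eta.\tag{7}$$

Let $v_i:=\varepsilon_iu_i$, where the $\varepsilon_i$ are independent uniform signs. Independently, draw indices $i(j,l)$, for $1\le j\le k$ and $1\le l\le r$, uniformly and independently from $\{1,\dots,N\}$. Set
$$b_0:=\frac1N\sum_{i=1}^Nv_i,\qquad b_j:=-\frac1r\sum_{l=1}^rv_{i(j,l)}\quad(1\le j\le k),$$
and let $f$ be given by Lemma 3.1 with $s=2$.

At most $kr\le\eta N$ indices are drawn. By (7), there is $y\in B$ with $\langle v_i,y\rangle\ge1-\eta$ for the drawn indices and $\langle v_i,y\rangle\le-1+\eta$ for the others. Then
$$\langle b_j,y\rangle\le-1+3\eta\qquad(0\le j\le k).\tag{8}$$

Now fix $x\in B$. The variable $\langle b_0,x\rangle$ has mean $0$ and variance at most $1/N$. By Chebyshev's inequality, $g_0(x)>0$ with probability at least $1-\eta$.

For $j\ge1$, condition on the signs and on the indices defining $b_1,\dots,b_{j-1}$. Then $\langle b_j,x\rangle$ has mean $-\langle b_0,x\rangle$ and variance at most $1/r$. So, with conditional probability at least $1-\eta$, we have $\langle b_j,x\rangle\ge-\langle b_0,x\rangle-\eta$. In that case (6) gives
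$$g_j(x)\ge\big(\eta+1+\langle b_0,x\rangle\big)\big(1-p^{-j}/2\big)>0.$$

Run a deterministic method on $f$, and let $A_j$ be the event that $g_i(x_i)>0$ for all $i<j$. By Lemma 3.1(a) and induction, $A_j$ is determined by $b_0,\dots,b_{j-1}$, and so is $x_j$ on $A_j$. The preceding estimates therefore show that $A_j\setminus A_{j+1}$ has probability at most $\eta$. Hence $g_k(x_k)>0$ with probability at least $1-(k+1)\eta$. By (8) and Lemma 3.1(b),
$$\bar e_k(X,R)\ge\big(1-(k+1)\eta\big)\big(E_k(R,2)-(k+4)\eta\big).$$
We conclude by letting $\eta\to0$. $\square$

**Remark 3.1** (a) The coordinate functionals of $\ell_\infty^N$ satisfy (7). Hence $e_k(\ell_\infty^N,R)$ and $\bar e_k(\ell_\infty^N,R)$ tend to $E_k(R,2)$ as $N\to\infty$. The constant is thus already optimal among dimension-free bounds for finite-dimensional cubes.

(b) By Lemma 3.1, all the lower bounds of this paper hold for $C^\infty$ pseudolinear functions, even if each query reveals the whole germ of $f$.

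## 4 Characterizations of superreflexive spaces

We now ask in which spaces the order of convergence can be improved. A space $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive. For $q\in[2,\infty)$, we call a norm $|\cdot|$ *$q$-uniformly convex* if, for some $c>0$,
$$\Big|\frac{x+y}2\Big|^q+c\,|x-y|^q\le\frac{|x|^q+|y|^q}2\qquad(x,y\in X).$$
We use two classical results, for which [16] is a general reference.

**(P)** (Pisier [15]) $X$ is superreflexive if, and only if, it has an equivalent $q$-uniformly convex norm for some $q\in[2,\infty)$.

**(J)** (James, Schäffer and Sundaresan; see [9], [16]) If $X$ is not superreflexive, then for all $n\ge2$ and $\delta>0$ there are $y_1,\dots,y_n\in B$ such that
$$\|y_1+\dots+y_l-y_{l+1}-\dots-y_n\|>n-\delta\qquad(1\le l<n).$$

**Definition 4.1** Let $s\in(0,1]$ and $\delta\ge0$. A *$(k,s,\delta)$-tree* is a family $(u_\sigma)$ in $B^*$, indexed by the sign sequences of length $0,\dots,k$, with the following properties.

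(a) $\|u_{\sigma+}+u_{\sigma-}\|\le2(1-s)$ for every $\sigma$ of length less than $k$.

(b) For every $\sigma$ of length $k$ there is $y\in B$ such that $\langle u_{\sigma'},y\rangle\le-1+\delta$ for all initial segments $\sigma'$ of $\sigma$, including $\emptyset$ and $\sigma$.

**Proposition 4.1** *Suppose that there is a $(k,s,\delta)$-tree for every $\delta>0$. Then $e_k(X,R)\ge E_k(R,s)$. Moreover, $\bar e_n(X,R)\ge\frac12E_k(R,s)$ whenever $4n+2\le k$.*

**Proof.** For signs $\sigma_0,\dots,\sigma_k$, apply Lemma 3.1 to $b_j:=\sigma_0u_{(\sigma_1,\dots,\sigma_j)}$. With $y$ as in Definition 4.1(b), the point $\sigma_0y$ satisfies the assumption of Lemma 3.1(b). Moreover:

$(*)$ For all $x\in B$, $j\le k$ and $\sigma_0,\dots,\sigma_{j-1}$, at least one value of $\sigma_j$ gives $g_j(x)>0$.

Indeed, for $j=0$ one value gives $\langle b_0,x\rangle\ge0$. For $j\ge1$, one value gives $\langle b_j,x\rangle\ge s-1$ by Definition 4.1(a), and (6) applies.

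Given a deterministic method, choose $\sigma_0,\sigma_1,\dots$ successively so that $g_j(x_j)>0$. This is legitimate because, by Lemma 3.1(a), $x_j$ depends only on the signs already chosen. The error is then at least $E_k(R,s)-\delta-(k+1)\eta$. Letting $\delta,\eta\to0$ proves the first assertion.

For the second one, take independent uniform signs and a deterministic method with $n$ queries. Let $\ell(x):=1+\min\{j:g_j(x)>0\}$, with $\ell(x):=k+2$ if $g_k(x)\le0$. The answer at $x$ depends only on the first $\ell(x)$ signs (all of them if $\ell(x)=k+2$). Put $L_0:=0$ and $L_{i+1}:=\max\{L_i,\ell(x_i)\}$. By induction, $L_i$ is a stopping time for the sequence of signs, and $x_i$ is determined by the first $L_i$ signs.

For an integer $t\ge0$, the inequality $L_{i+1}>L_i+t$ requires $g_j(x_i)\le0$ for the $t$ indices $j=L_i,\dots,L_i+t-1$. By $(*)$, this has probability at most $2^{-t}$. So $L_{i+1}-L_i$ has mean at most $2$. By Markov's inequality, the probability that $g_k(x_n)\le0$ is at most $2(n+1)/(k+2)\le1/2$. We conclude with Lemma 3.1(b) as before. $\square$

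**Proposition 4.2** *If $X$ is not superreflexive, then for all $k\ge0$ and $R\ge1$,*
$$e_k(X,R)\ge\frac1{1+R+\dots+R^k},\qquad\bar e_k(X,R)\ge\frac1{2(1+R+\dots+R^{4k+2})}.$$

**Proof.** Since $E_k(R,1)=(1+R+\dots+R^k)^{-1}$, it suffices to construct $(k,1,\delta)$-trees for all $k$ and $\delta>0$. Apply (J) with $n=2^k+1$. The Hahn–Banach theorem gives $v_1,\dots,v_{2^k}\in B^*$ with
$$\langle v_l,y_i\rangle\le-1+\delta\quad(i\le l),\qquad\langle v_l,y_i\rangle\ge1-\delta\quad(i>l).$$
Let $I_\emptyset:=\{1,\dots,2^k\}$ and $u_\emptyset:=v_{2^k}$. Split each $I_\sigma$ into its left half $I_{\sigma+}$ and its right half $I_{\sigma-}$, and set $u_{\sigma\pm}:=\pm v_l$ with $l:=\max I_{\sigma+}$. Then $u_{\sigma+}+u_{\sigma-}=0$. If $\sigma$ has length $k$, then $I_\sigma$ is a singleton $\{i\}$, and $y_i$ satisfies Definition 4.1(b). $\square$

We turn to faster methods. Uniformly convex regularizers are a standard tool in convex and online optimization ([13], [19]). Here they are combined with the increasing cuts of Lemma 2.2.

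**Proposition 4.3** *Suppose that $X$ has an equivalent $q$-uniformly convex norm.*

(a) *There is a constant $C_X$ such that $e_k(X,1)\le C_X\,k^{-1-1/q}$ for all $k\ge1$.*

(b) *For each fixed $R>1$, one has $e_k(X,R)\le k^{-(1/q-o(1))k}$ as $k\to\infty$.*

**Proof.** A multiple of the $q$-th power of the equivalent norm is a continuous convex function $\psi:B\to[0,1]$ satisfying, for some $\kappa>0$,
$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\kappa\|x-y\|^q.$$
Taking $y=-x$ of norm one shows that $\kappa\le2^{-q}\le1/4$. All the minimizers below exist, since $X$ is reflexive. Suppose that $\tau$ is affine, $t\ge0$, and $x$ minimizes $\tau+t\psi$ on a convex set $K\subset B$. Comparing $x$ with $(x+y)/2$ gives
$$(\tau+t\psi)(y)\ge(\tau+t\psi)(x)+2\kappa t\|y-x\|^q\qquad(y\in K).\tag{9}$$

(a) Fix $\eta\in(0,1/2)$. Let $x_0:=0$, and let $x_{j+1}$ minimize
$$\langle x_j^*,\cdot\rangle+\eta\,|\langle x_j^*,x_j\rangle|\,\psi$$
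on $B$. Stop as soon as $\gamma(x_j)\le2\eta$. We assume that $\gamma(x_j)>2\eta$ for $0\le j\le n$, and we bound $n$.

Start from any cut $\tau_0$ at $0$, and suppose that $\tau_j$ is a cut at $x_j$, with height $m_j$ and depth $d_j$. Then $x_{j+1}$ minimizes $\tau_j+\eta m_j\psi$ on $B$; denote the minimum by $-D_j$. By (2), $d_j>2\eta m_j$. Hence $D_j\ge d_j-\eta m_j>\eta m_j$, so that
$$D_j>0,\qquad v_j:=m_j/D_j<1/\eta.$$

Let $j<n$. As $\tau_j(x_{j+1})\le-D_j$, Lemma 2.2 gives a cut $\tau_{j+1}=\tau_j+h$ at $x_{j+1}$, where $h=\mu+\langle b,\cdot\rangle$ satisfies $h(x_{j+1})\ge D_j$ and $\|b\|\le\mu$. By (3), $u:=2\mu/D_j\ge1$. For $y\in B$ and $r:=\|y-x_{j+1}\|$, relation (9) and the inequality $m_{j+1}\ge m_j$ yield
$$(\tau_{j+1}+\eta m_{j+1}\psi)(y)\ge-D_j+2\kappa\eta m_jr^q+\max\{0,D_j-\mu r\}.$$
If $r\le1/u$, the last term is at least $D_j/2$. If $r>1/u$, the middle term is at least $2\kappa\eta v_ju^{-q}D_j$. Since $2\kappa\eta v_ju^{-q}\le1/2$, we obtain
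$$D_{j+1}\le\big(1-2\kappa\eta v_ju^{-q}\big)D_j.$$
As $m_{j+1}=m_j+uD_j/2$, it follows that
$$v_{j+1}-v_j\ge\frac u2+2\kappa\eta v_j^2u^{-q}\ge\frac12\max\Big\{1,\big(4\kappa\eta v_j^2\big)^{1/(q+1)}\Big\}.$$
For the last inequality, use $u\ge1$ and distinguish whether $u$ is larger or smaller than $(4\kappa\eta v_j^2)^{1/(q+1)}$.

Thus at most two indices satisfy $v_j<1$. If $V\in[1,1/\eta]$ is a power of $2$, the number of indices $j\le n$ with $v_j\in[V,2V)$ is at most
$$1+2(4\kappa\eta)^{-1/(q+1)}V^{(q-1)/(q+1)}.$$
Summing over $V$, we get $n<C\eta^{-q/(q+1)}$, where $C$ depends only on $q$ and $\kappa$.

Take $\eta:=(C/k)^{1+1/q}$. If $\eta<1/2$, the method reaches a point of gap at most $2\eta$ with at most $k$ queries, and Lemma 2.1 applies. If $\eta\ge1/2$, then $e_k(X,1)\le1\le2\eta$.

(b) The method keeps a current point, initially $0$, with a cut $\tau$ at that point. A *step over* a nonempty closed convex set $K\subset B$ consists in minimizing $\tau$ on $K$. If the minimum is negative, the minimizer is queried and becomes the current point; otherwise nothing changes. We stop if a point of gap $0$ is found, so we may assume that this does not occur.

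Choose the successive cuts by Lemma 2.2, the first one having depth $1$. Then the height $m$ is nondecreasing, the depth $d$ is nonincreasing, and the nonempty set $Q:=\{y\in B:\tau(y)\le0\}$ shrinks.

Fix an integer $n\ge2$ and $\lambda>0$, and put
$$\rho:=\frac{2\lambda}{R-1},\qquad A:=\frac{R+1}{R-1}.$$
We begin with one step over $B$. From then on $m\ge1/2$ by (3), so the gap is at most $2d$ by (2). We continue in rounds. In each round we take the minimizer $z$ of $\psi$ on $Q$, set $K:=\{y\in B:\|y-z\|\le\lambda\}$, and make $n$ steps over $K$ followed by one step over $B$.

Consider a step over $K$ with minimum $-D<0$, attained at $y$. By (3), the added function $h$ has a linear part of norm at most $D/(R-1)$. Hence, for $w\in K$,
$$\tau(w)+h(w)\ge\tau(y)+h(y)-\frac{2\lambda D}{R-1}=-\rho D.$$
So, if $d$ is the depth at the start of the round, the cut obtained after the $n$ steps over $K$ is at least $-\rho^nd$ on $K$. Let $d'$ be the depth of this cut, and call the round *good* if $d'\le A\rho^nd$.

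If the round is not good, then by (3) its last step increases the cut by at least $d'/A>\rho^nd$ on $B$. The new set $Q$ then misses $K$, and by (9) the minimum of $\psi$ on $Q$ increases by at least $2\kappa\lambda^q$. As $0\le\psi\le1$, at most $1/(2\kappa\lambda^q)$ rounds are not good.

Take $\lambda:=(n^2/(2\kappa k))^{1/q}$. With $k$ queries we can complete $\lfloor(k-2)/(n+1)\rfloor$ rounds, and all but at most $k/n^2$ of them are good. For fixed $n$, we have $A\rho^n=O(k^{-n/q})$. By Lemma 2.1,
$$\liminf_{k\to\infty}\frac{-\log e_k(X,R)}{k\log k}\ge\frac nq\Big(\frac1{n+1}-\frac1{n^2}\Big).$$
The right-hand side tends to $1/q$ as $n\to\infty$. $\square$

These estimates combine into the following characterization.

**Theorem 4.1** *For a Banach space $X$, the following assertions are equivalent:*

(a) *$X$ is superreflexive;*

(b) *$e_k(X,1)=O(k^{-1-\alpha})$ for some $\alpha>0$;*

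(c) *$k\,\bar e_k(X,1)\to0$;*

(d) *$e_k(X,R)^{1/k}\to0$ for every $R>1$;*

(e) *$\bar e_k(X,R)^{1/k}\to0$ for some $R>1$;*

(f) *$e_k(X,R)<(1+R+\dots+R^k)^{-1}$ for some $k$ and some $R\ge1$.*

**Proof.** By (P) and Proposition 4.3, (a) implies (b) and (d). Clearly (b) implies (c) and (f), and (d) implies (e). By Proposition 4.2, each of (c), (e) and (f) implies (a). $\square$

In particular, if a deterministic method beats the error $1/(k+1)$ for a single value of $k$, then the exponent of the rate can be improved.

The first example below shows that both exponents in Proposition 4.3 are optimal.

**Example 4.1** Let $q\in[2,\infty)$ and $\varepsilon\in(0,1]$. Let $|\cdot|_q$ be the usual norm of $\ell_q$, with coordinates $x(0),x(1),\dots$; it is $q$-uniformly convex by Clarkson's inequality. Choose $c\in(0,1]$ with $(1+\varepsilon)^{-q}+(c/\varepsilon)^q\le1$, and put $s_i:=c\,i^{-1/q}$. Let $X$ be $\ell_q$ endowed with
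$$\|x\|:=\max\Big\{|x|_q,\ (1+\varepsilon)|x(0)|,\ \sup_{i\ge1}\big[(1+\varepsilon)(1-s_i)|x(0)|+\varepsilon|x(i)|\big]\Big\}.$$
Then $|x|_q\le\|x\|\le(1+2\varepsilon)|x|_q$.

Given $k\ge1$, define elements of $B^*$ by
$$\langle u_\emptyset,x\rangle:=-(1+\varepsilon)x(0),\qquad\langle u_{(\sigma_1,\dots,\sigma_j)},x\rangle:=(1-s_{k+j})\langle u_\emptyset,x\rangle-\varepsilon\sigma_j\,x(k+j).$$
Definition 4.1(a) holds with $s=s_{2k}$. For $\sigma$ of length $k$, let $y(0):=1/(1+\varepsilon)$ and $y(k+j):=\sigma_js_{k+j}/\varepsilon$ for $1\le j\le k$, the other coordinates being zero. The choice of $c$ gives $|y|_q\le1$, and then $\|y\|=1$. Every functional along the branch $\sigma$ takes the value $-1$ at $y$. So we have a $(k,s_{2k},0)$-tree.

For $s\le1$ one has $E_k(1,s)\ge s/(k+1)$, and $E_k(R,s)\ge(1-1/R)(s/R)^k$ if $R>1$. Propositions 4.1 and 4.3 therefore give
$$\bar e_k(X,1)\asymp e_k(X,1)\asymp k^{-1-1/q},\qquad e_k(X,R)=k^{-(1/q+o(1))k}\quad(R>1),$$
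where $\asymp$ denotes equality up to factors depending only on $X$.

**Example 4.2** If $H$ is a Hilbert space, then
$$e_k(H,1)\le1-\cos\big(2^{-k-1}\pi\big)=O(4^{-k}).$$
To see this, use (4) with $\theta=1$, so that $x_{j+1}=-x_j^*/\|x_j^*\|$ as long as the gaps are positive. By (2) we can write $\gamma(x_j)=1-\cos\varphi_j$ with $\varphi_j\in(0,\pi/2]$. Then $\cos\varphi_j=\langle x_{j+1},x_j\rangle$ and $\varphi_0=\pi/2$.

The unit vector $w:=2(\cos\varphi_{j+1})x_{j+2}-x_{j+1}$ satisfies $\langle x_{j+2},w-x_{j+1}\rangle=0$. By (1), $f(w)=f(x_{j+1})<f(x_j)$, and so
$$\cos2\varphi_{j+1}=\langle x_{j+1},w\rangle>\cos\varphi_j.$$
Hence $\varphi_{j+1}<\varphi_j/2$, and Lemma 2.1 gives the claim.

Together with Example 4.1 for $q=2$, this shows that an arbitrarily small perturbation of the norm of $\ell_2$ can change the optimal rate from $O(4^{-k})$ to the exact order $k^{-3/2}$. By Proposition 4.3(a), no equivalent norm makes it slower than that.
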